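\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{examples}[lemma]{Examples}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Gg}{{\mathcal G}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Qq}{{\mathcal Q}}
\newcommand{\Rr}{{\mathcal R}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
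\title[Hardest hypothesis classes over convex families]{Hardest hypothesis classes for the kernel mean embedding loss over convex families of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\^e measures the loss of a predictor by the kernel distance between the joint law it generates and the law of the data. She states that every class of Lipschitz maps is then learnable over a weak*-compact family of laws with fully supported marginals and uniformly Lipschitz conditionals. We show that this can fail, and we find the exact condition when the marginals form a convex set, have uniformly full support and can all be paired with one conditional. We assume a point-separating $C^2$ kernel, such as the Gaussian, and compact Euclidean spaces with no isolated inputs and a segment of labels. In this setting every class is learnable if and only if the marginals are totally bounded in total variation. If they are, then up to an additive term $n^{-1/2}$ the minimax error of the hardest class matches the minimax risk of estimating the marginal in total variation. The match is within a factor $C^{\log^* n}$ for all $n$, within a constant for infinitely many $n$, and within a constant for all $n$ if that risk is of order $n^{-\alpha}$. For L\^e's model of Lipschitz densities with $d$-dimensional inputs the rate is $n^{-1/(d+2)}$.
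\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Learning every hypothesis class and estimating the marginal}
Let $\mu$ be an unknown law of labeled items $(x,y)\in\Xx\times\Yy$, with marginal $\mu_\Xx$. A predictor $h$, which is a map or a Markov kernel from $\Xx$ to $\Yy$, generates a second joint law $(\Gamma_h)_*\mu_\Xx$: draw $x$ from $\mu_\Xx$ and label it by $h$. L\^e \cite{Le2023} compares the two laws through the kernel mean embedding $\mathfrak M_K$ of a positive definite symmetric (PDS) kernel $K$:
\begin{equation}\label{eq:loss}
R_\mu(h):=\big\|\mathfrak M_K\big((\Gamma_h)_*\mu_\Xx-\mu\big)\big\|_{K}.
\end{equation}
Her final result, \cite[Corollary 6.15(2)]{Le2023}, has an unusual form. All its assumptions concern the kernel and the family of possible laws. Its conclusion is that \emph{every} class $\Hh$ of Lipschitz maps is learnable, with no bound on the Lipschitz constants or on the capacity of $\Hh$.

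We ask for which families such a conclusion can hold, and at what rate. One way to obtain it is to estimate $\mu_\Xx$ in total variation and substitute the estimate into \eqref{eq:loss}. This looks wasteful for two reasons. The kernel norm is much weaker than total variation. Moreover, a learner knows $\Hh$ and needs only one good element of it, so Vapnik's principle \cite{Vapnik1998} advises against estimating a density on the way. We prove that, over a convex family of marginals, the hardest class nevertheless costs essentially as much as this density estimate.

\subsection{Previous works}\label{subs:prev}

1. The loss \eqref{eq:loss} and the definition of learnability through inner measure are taken from \cite{Le2023}; see also the survey \cite{LMPT2025}. The assumption of \cite[Corollary 6.15]{Le2023}, called (L) there, asks for a weak*-compact family with uniformly Lipschitz conditionals, all marginals being fully supported. No rates or lower bounds are given for these models. The embedding $\mathfrak M_K(\mu)$ itself has minimax estimation rate $n^{-1/2}$ \cite{TSM2017,CKS2026}. Losses of the type \eqref{eq:loss} also appear in outcome indistinguishability, whose sample complexity for binary labels was studied in \cite{HPR2022}.

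2. Learning a given class of classifiers over a given family of marginals goes back to Benedek--Itai \cite{BI1991}. Kulkarni--Vidyasagar \cite{KV1997} treated totally bounded families, which can be estimated in total variation by the method of Yatracos \cite{Yatracos1985}. Hopkins--Kane--Lovett--Mahajan \cite{HKLM2025} showed that learning a given class can be strictly easier than the associated density estimation problem. In the other direction, Ben-David and Ben-David \cite{BB2011} showed that distribution-free proper learning stays hard when the labeling rule is known. Our lower bounds share this source of difficulty: the conditional is known and only the marginal is not. Yang \cite{Yang1999} showed that classification over many rich classes has the rate of estimating the conditional probability. Our question differs from these works in that the convex family is arbitrary and fixed, while the hypothesis class varies.

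3. Our proofs use three familiar ideas. The first is that an entropy bound and Pinsker's inequality force a posterior to stabilize at some stage, as in the pinning lemma \cite{Montanari2008,RT2012}. The second is the splitting of functions in $L^1$ into a uniformly integrable part and a part that survives averaging, which goes back to Kadec--Pe{\l}czy\'nski \cite{KP1962}. The third is the gliding hump.

\subsection{Main contributions}
Items 1--3 hold under conditions (G), (S), (I), (C) of Subsection \ref{subs:not}. These ask for a point-separating $C^2$ kernel on suitable compact spaces, and for a convex set of marginals that have uniformly full support and share a conditional.

1. An Exact Criterion: Every hypothesis class is learnable if and only if the marginals are totally bounded in total variation (Theorem \ref{thm:qual}). In particular \cite[Corollary 6.15(2)]{Le2023} is false as stated, even for a known constant label and input densities between $1/2$ and $2$ (Examples \ref{ex:main}(1)).

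2. The Rate of the Hardest Class: For totally bounded marginals, the minimax error of the hardest class, increased by $n^{-1/2}$, lies between $C^{-\log^*n}e_n$ and $Ce_n$. Here $e_n$ is the minimax risk of estimating the marginal, and we assume that there are at least two marginals. The factor $C^{-\log^*n}$ becomes a constant for infinitely many $n$, and for all $n$ if $e_n\asymp n^{-\alpha}$ (Theorem \ref{thm:quant}). No envelope, smoothness or entropy rate is assumed for the densities. For \cite[Example 6.16]{Le2023} we obtain the rate $n^{-1/(d+2)}$.

3. A Single Hard Class: The class in item 2 depends on $n$. If $\sqrt n\,e_n\to\infty$, then any prescribed rate $o(e_n)$ is already violated by one fixed countable class (Theorem \ref{thm:quant}(4)).

4. General Bounded Losses: Over a convex, totally bounded family on any measurable space, the comparison in item 2 holds for the hardest problem with a bounded instantaneous loss, without the additive term (Corollary \ref{cor:linear}).

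\subsection{Organization of this article}
Section \ref{sec:state} contains the statements, the examples and the upper bound. In Section \ref{sec:priors} we show that a convex family which is hard to estimate carries a widely spread prior whose posterior mean is barely moved by a sample. In Section \ref{sec:classes} we turn such priors into classes of Lipschitz maps. Section \ref{sec:proofs} completes the proofs, and Section \ref{sec:discuss} lists what remains open.

\section{Learnability of all classes and density estimation}\label{sec:state}
In this section we fix the setting, state Theorems \ref{thm:qual} and \ref{thm:quant}, and collect some standard facts.

\subsection{Notation and conventions}\label{subs:not}

\

$\bullet$ $\Pp(\Xx)$ is the set of probability measures on $\Xx$. For a signed measure $\zeta$ we write $\zeta(f)=\int f\,d\zeta$ and $\|\zeta\|=|\zeta|(\Xx)$. For measurable $\omega:\Xx\to[0,1]$ we put $\|\zeta\|_\omega=\int\omega\,d|\zeta|$.

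$\bullet$ $\Hh(K)$ is the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$ and inner product $\la\cdot,\cdot\ra$. We put $K_z=K(z,\cdot)$ and $\mathfrak M_K(\zeta)=\int K_z\,d\zeta(z)$.

$\bullet$ A \emph{class} is a nonempty set of Markov kernels from $\Xx$ to $\Yy$. Maps are regarded as Markov kernels, and $C_{Lip}(\Xx,\Yy)$ is the set of Lipschitz maps.

$\bullet$ We fix a nonempty family $\Pp_{\Xx\times\Yy}\subset\Pp(\Xx\times\Yy)$ and put $\Qq:=\{\mu_\Xx:\mu\in\Pp_{\Xx\times\Yy}\}$. Our conditions are the following.
\begin{itemize}
\item[(G)] $\Xx\subset\R^d$ is compact and has no isolated points. $\Yy\subset\R^m$ is compact and contains a nondegenerate segment. $K$ is a PDS kernel of class $C^2$ on $\R^{d+m}$, and $z\mapsto K_z$ is injective. We scale $K$ so that $K(z,z)\le1$ on $\Xx\times\Yy$.
\item[(S)] $\inf_{p\in\Qq}p(U)>0$ for every nonempty open $U\subset\Xx$.
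\item[(I)] There is a Markov kernel $T$ with $\mu_p:=(\Gamma_T)_*p\in\Pp_{\Xx\times\Yy}$ for all $p\in\Qq$.
\item[(C)] $\Qq$ is convex.
\end{itemize}
Gaussian kernels are allowed in (G). Condition (S) follows from the weak*-compactness and full support assumed in \cite{Le2023}, because $p\mapsto p(U)$ is lower semicontinuous. Condition (I) says that the labels need not reveal anything about the marginal.

$\bullet$ $\E^*$ denotes outer expectation. The minimax error of a class $\Hh$ is
$$\Rr_n(\Hh):=\inf_{A:(\Xx\times\Yy)^n\to\Hh}\ \sup_{\mu\in\Pp_{\Xx\times\Yy}}\E^*_{S\sim\mu^n}\Big[R_\mu(A(S))-\inf_{h\in\Hh}R_\mu(h)\Big].$$
The algorithm $A$ need not be measurable. Since the loss is bounded, $\Hh$ is learnable in the sense of \cite[Definition 3.9]{Le2023} exactly when $\Rr_n(\Hh)\to0$; see \cite[\S1.2]{VW1996}. We compare
$$w_n:=n^{-1/2}+\sup_{\Hh\subset C_{Lip}(\Xx,\Yy)}\Rr_n(\Hh)\quad\text{and}\quad e_n:=\inf_{\hat p:\Xx^n\to\Pp(\Xx)}\ \sup_{p\in\Qq}\E^*_{p^n}\|\hat p-p\|.$$

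$\bullet$ $\log^{(j)}$ is the $j$-th iterate of $t\mapsto\max(1,\log t)$, and $\log^*n$ is the least $j\ge1$ with $\log^{(j)}n=1$.

\subsection{Statement of the results}

\begin{theorem}\label{thm:qual}
Assume (G), (S), (I), (C). The following assertions are equivalent.

(a) $\Qq$ is totally bounded in total variation.

(b) $e_n\to0$.

(c) Every class of Markov kernels is learnable.

(d) Every convex class of Lipschitz maps from $\Xx$ to a segment in $\Yy$ is learnable.
\end{theorem}

\begin{theorem}\label{thm:quant}
Assume (G), (S), (I), (C), and let $\Qq$ be totally bounded in total variation with at least two elements. There is a constant $C$, depending on $K$ and $\Pp_{\Xx\times\Yy}$, with the following properties.

(1) $w_n\le Ce_n$ for all $n$.

(2) $e_{n\lceil\log^{(j)}n\rceil}\le C^jw_n$ for all $n,j\ge1$. In particular $e_n\le C^{\log^*n}w_n$.

(3) $e_n\le Cw_n$ for infinitely many $n$. This holds for all $n$ if there is an integer $k$ such that $e_{kn}\le e_n/2$ for all large $n$.

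(4) Suppose that $\sqrt n\,e_n\to\infty$. For every positive sequence $\alpha_n\to0$ there is a countable class $\Hh\subset C_{Lip}(\Xx,\Yy)$ with $\Rr_n(\Hh)\ge\alpha_ne_n$ for infinitely many $n$.
\end{theorem}

\begin{examples}\label{ex:main}
Let $\Xx=[0,1]^d$ with Lebesgue measure $\lambda$, let $\Yy=[0,1]^m$, and let $K$ be a Gaussian kernel.

(1) Let $\Pp_{\Xx\times\Yy}=\{p\otimes\delta_0: p\in\Pp(\Xx),\ \lambda/2\le p\le2\lambda\}$. This family is weak*-compact, its marginals have full support, and its conditional is constant. So it satisfies the assumptions of \cite[Corollary 6.15]{Le2023}, as well as (S), (I), (C). The densities $1+\frac12\operatorname{sign}\sin(2^j\pi x_1)$, $j\ge1$, are at mutual distance $1/2$. By Theorem \ref{thm:qual}, some convex class of Lipschitz maps is not learnable.

(2) Fix $0<a<1<b$. As in \cite[Example 6.16]{Le2023}, let $\Pp_{\Xx\times\Yy}$ consist of the laws with a $b$-Lipschitz $C^1$ density taking values in $[a,b]$. Then $\Qq$ has the same description on $\Xx$, and (I) holds with $T$ uniform on $\Yy$. It is classical that $e_n\asymp n^{-1/(d+2)}$, by histograms and Assouad's lemma; see \cite{DL2001} for both methods. By Theorem \ref{thm:qual} every class is learnable, so the conclusion of \cite{Le2023} is correct for this example. By Theorem \ref{thm:quant},
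$$\sup_{\Hh\subset C_{Lip}(\Xx,\Yy)}\Rr_n(\Hh)\asymp n^{-1/(d+2)}.$$
The exponent is the same for every $m$ and every kernel allowed in (G).
\end{examples}

\begin{remark}\label{rem:gap}
(1) In \cite[Corollary 6.15(2)]{Le2023} the class is called a subspace of $C_{Lip}(\Xx,\Yy)$. Since $\Yy$ is compact, we read this as a subset, as does the proof given there. That proof replaces $(\Gamma_h)_*\mu_\Xx$ by its empirical version for all $h\in\Hh$ at once. This is the step that fails in Examples \ref{ex:main}(1).

(2) The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) and Theorem \ref{thm:quant}(1) are routine. The new assertions are (d)$\Rightarrow$(a) and Theorem \ref{thm:quant}(2)--(4).
\end{remark}

\subsection{Priors and Bayes risks: preliminaries}\label{subs:bayes}
Here $\Xx$ may be any measurable space. A \emph{prior} is a finitely supported probability measure $\pi$ on $\Qq$. We draw $p$ from $\pi$ and then $x_1,x_2,\ldots$ independently from $p$. We put $\bar p_n:=\E[p\,|\,x_1,\ldots,x_n]$ and call $\nu:=\bar p_0$ the \emph{center} of $\pi$. Every posterior is again a prior.

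\begin{definition}\label{def:spread}
The \emph{spread} and the \emph{update} of a prior $\pi$ are
$$s(\pi):=\E\|p-\nu\|,\qquad u_n(\pi):=\E\|\bar p_n-\nu\|.$$
For an integer $\Lambda\ge1$ we put $\sigma_n(\Lambda):=\sup_\pi\big(s(\pi)-\Lambda u_n(\pi)\big)\ge0$.
\end{definition}

The Bayes risk $b_n(\pi):=\E\inf_{q\in\Pp(\Xx)}\E[\|p-q\|\,|\,x_1,\ldots,x_n]$ is nonincreasing in $n$, and so is $b_n:=\sup_\pi b_n(\pi)$. Call an estimator \emph{simple} if it is measurable and takes finitely many values. Rounding the posterior to a finite grid shows that $b_n(\pi)$ is the infimum of $\E\|p-\hat p\|$ over simple estimators. If $\hat p$ is simple and measurable with respect to a $\sigma$-algebra $\Gg$, the triangle and Jensen inequalities give
\begin{equation}\label{eq:two}
\E\big\|p-\E[p|\Gg]\big\|_\omega\le2\,\E\|p-\hat p\|_\omega .
\end{equation}
In particular $b_n(\pi)\le\E\|p-\bar p_n\|\le2b_n(\pi)$.

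\begin{lemma}[cf. \cite{Yatracos1985}]\label{lem:yat}
Given $q_1,\ldots,q_M\in\Pp(\Xx)$ and $\omega$, there is a simple estimator $\hat q$ such that, for all $p\in\Pp(\Xx)$,
$$\E_{p^n}\|\hat q-p\|_\omega\le3\min_i\|q_i-p\|_\omega+2Mn^{-1/2}.$$
\end{lemma}
\begin{proof}
Choose $f_{ij}$ with $|f_{ij}|\le\omega$ and $(q_i-q_j)(f_{ij})=\|q_i-q_j\|_\omega$. Put $[\zeta]:=\max_{i,j}|\zeta(f_{ij})|\le\|\zeta\|_\omega$. Let $p_S$ be the empirical measure, and let $\hat q$ be the first $q_i$ minimizing $[q_i-p_S]$. For every $i$,
$$\|\hat q-q_i\|_\omega=[\hat q-q_i]\le2[q_i-p_S]\le2\|q_i-p\|_\omega+2[p-p_S].$$
It remains to note that $\E[p-p_S]^2\le M^2/n$.
\end{proof}

\begin{lemma}\label{lem:minimax}
If $\Qq$ is totally bounded, then $b_n=e_n$ and $e_n\to0$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:yat} with $\omega=1$ gives $e_n\to0$. Given an estimator and a prior, take measurable majorants of its errors at the finitely many possible $p$. Their posterior average is at least the infimum in the definition of $b_n(\pi)$. Hence $b_n\le e_n$.

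Let $\Qq_0\subset\Qq$ be a finite $\eta/n$-net. The risk vectors in $\R^{\Qq_0}$ of simple estimators, together with all coordinatewise larger vectors, form a convex set, because estimators can be averaged. This set contains a vector with all coordinates below $b_n+\eta$. Otherwise a separating hyperplane would give a prior with Bayes risk at least $b_n+\eta$. Since $\|p^n-q^n\|\le n\|p-q\|$, the corresponding estimator has risk at most $b_n+3\eta$ on $\Qq$.
\end{proof}

\begin{lemma}\label{lem:hilbert}
Let $\Psi$ be a bounded measurable map from $\Xx$ to a separable Hilbert space. For every prior and every $n\ge1$,
$$\E\Big\|\int\Psi\,d(p-\nu)\Big\|\le\|\Psi\|_\infty\big(n^{-1/2}+u_n(\pi)\big).$$
\end{lemma}
\begin{proof}
Conditional expectation minimizes the mean square error. So $\E\|\int\Psi\,d(p-\bar p_n)\|^2\le\E\|\int\Psi\,d(p-p_S)\|^2\le\|\Psi\|_\infty^2/n$. Also $\|\int\Psi\,d(\bar p_n-\nu)\|\le\|\Psi\|_\infty\|\bar p_n-\nu\|$.
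\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Under (G), every class satisfies $\Rr_n(\Hh)\le2e_n+2n^{-1/2}$.
\end{proposition}
\begin{proof}
Let $\hat p$ be an estimator of $\mu_\Xx$ and $\mu_S$ the empirical measure. The function $h\mapsto\|\mathfrak M_K((\Gamma_h)_*\hat p-\mu_S)\|_K$ differs from $R_\mu$ by at most $\|\hat p-\mu_\Xx\|+\|\mathfrak M_K(\mu_S-\mu)\|_K$, uniformly in $h$. The second term has expectation at most $n^{-1/2}$. Output an $\eta$-minimizer of this function in $\Hh$, and let $\eta\to0$.
\end{proof}

\section{Priors with large spread and small update}\label{sec:priors}
In this section $\Xx$ is any measurable space and $\Qq$ is convex. A large Bayes risk does not by itself give a hard class. The sample may tell the learner in which direction $p$ deviates from $\nu$, without telling by how much. We therefore need priors whose update is small compared with their spread. They are provided by Propositions \ref{prop:sigma} and \ref{prop:noncompact}.

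\subsection{Averaging and stabilization}
Fix a prior $\pi$ and an integer $N\ge0$. Put $\xi:=p-\bar p_N$, a centered random signed measure. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, and put
$$\theta_k:=\E\Big\|\frac1k\sum_{i=1}^k\xi_i\Big\|.$$
We identify measures with their densities with respect to $\nu$, which dominates the support of $\pi$.

\begin{lemma}\label{lem:average}
Let $k,n\ge1$.

(1) If $N\ge1$, then $\theta_k\le4b_{kN}$. Consequently
\begin{equation}\label{eq:regular}
b_N\le4k\,b_{kN}.
\end{equation}

(2) There is a random prior $\pi'$ with $\E s(\pi')=\theta_k$ and $\E u_n(\pi')\le\frac nk\E\|\xi\|$. It is not random if $N=0$. Consequently
$$\theta_k\le\sigma_n(\Lambda)+\frac{\Lambda n}{k}\,\E\|\xi\|.$$
\end{lemma}
\begin{proof}
Draw $p_1,p_2,\ldots$ independently from $\pi$, each with its own sequence of observations.

(1) By convexity, the law of $q:=\frac1{2k}\sum_{i\le2k}p_i$ is a prior. Generate $kN$ observations from $q$ by choosing, each time, a uniform index $i\le 2k$ and taking the next term of the $i$-th sequence. Let $N_i$ be the number of times $i$ is chosen. At least $k$ indices have $N_i\le N$. Let $\Gg$ be generated by the chosen indices and the first $\max(N_i,N)$ terms of the $i$-th sequence, for all $i$. Given the indices, $2k(q-\E[q|\Gg])$ is a sum of $2k$ independent centered terms, at least $k$ of which are copies of $\xi$. Dropping the other terms does not increase the expected norm. Hence, by \eqref{eq:two},
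$$\theta_k/2\le\E\big\|q-\E[q|\Gg]\big\|\le2b_{kN}.$$
Dropping terms also gives $b_N(\pi)\le\E\|\xi\|\le k\theta_k$, which proves \eqref{eq:regular}.

(2) Let $q:=\frac1k\sum_{i\le k}p_i$, and let $\Gg_0$ be generated by the first $N$ terms of each sequence. Let $\pi'$ be the conditional law of $q$ given $\Gg_0$. Then $q-\E[q|\Gg_0]=\frac1k\sum_{i\le k}\xi_i$, so $\E s(\pi')=\theta_k$. Draw $n$ new observations from $q$ through uniform indices, and let $I$ be the set of indices used. Let $\Gg_1$ be generated by $\Gg_0$, these observations, their indices, and the measures $p_i$ with $i\in I$. Then
$$\E[q|\Gg_1]-\E[q|\Gg_0]=\frac1k\sum_{i\in I}\xi_i .$$
The set $I$ is independent of the $\xi_i$ and has at most $n$ elements. By Jensen's inequality, $\E u_n(\pi')\le\frac nk\E\|\xi\|$.
\end{proof}

For $x\in\Xx$ and $k\ge2$ put
$$a(x):=\E|\xi(x)|,\qquad H_k(x):=\E\big[|\xi(x)|\,1_{\{|\xi(x)|>ka(x)\}}\big].$$

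\begin{lemma}\label{lem:heavy}
We have $2\int H_k\,d\nu\le11\,\theta_k$.
\end{lemma}
\begin{proof}
Fix $x$ and omit it from the notation. By Markov's inequality, $|\xi|>ka$ has probability at most $1/k$. Let $\eps_i$ be independent random signs. By symmetrization,
$$2\,\E\Big|\sum_{i\le k}\xi_i\Big|\ge\E\Big|\sum_{i\le k}\eps_i\xi_i\Big|\ge\E\max_{i\le k}|\xi_i|\ge kH_k\Big(1-\frac1k\Big)^{k-1}\ge\frac{kH_k}{e}.$$
In the third step we restricted to the event that exactly one $|\xi_i|$ exceeds $ka$. Integrate over $x$ and use $4e<11$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $k\ge2$ and $J,n\ge1$. There is $j\in\{0,\ldots,J-1\}$ such that the posterior $\pi'$ after $N+jn$ observations satisfies
$$\E s(\pi')\ge b_{N+Jn}(\pi),\qquad \E u_n(\pi')\le3\sqrt{\frac{\log k}{J}}\;\E\|\xi\|+11\,\theta_k .$$
\end{lemma}
\begin{proof}
The first inequality holds for every $j\le J$. Let $\Ff_j$ be generated by the first $N+jn$ observations. Then $\E u_n(\pi')=\E\|\E[\xi|\Ff_{j+1}]-\E[\xi|\Ff_j]\|$. We bound the average of this quantity over $j<J$.

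Fix $x$ and write $\xi(x)=Z'-Z''+\xi(x)1_{\{|\xi(x)|>ka\}}$, where $a=a(x)$. Here $Z'$ and $Z''$ take values in $[0,ka]$ and have means at most $a$. The last term contributes at most $2H_k(x)$ for every $j$.

Let $Z$ be $Z'$ or $Z''$, and suppose that $z:=\E Z>0$. Put $Z_j:=\E[Z|\Ff_j]/z$. The relative entropy of the probability density $Z_{j+1}$ with respect to $Z_j$ is
$$D_j=\E[Z_{j+1}\log Z_{j+1}]-\E[Z_j\log Z_j].$$
So $\sum_{j<J}D_j\le\log(ka/z)$. By the Pinsker and Cauchy--Schwarz inequalities,
$$\frac zJ\sum_{j<J}\E|Z_{j+1}-Z_j|\le z\sqrt{\frac{2\log(ka/z)}J}\le a\sqrt{\frac{2\log k}J}.$$
The last step holds because $z^2\log(ka/z)$ increases on $(0,a]$ when $k\ge2$. Add the three contributions, integrate over $x$, and apply Lemma \ref{lem:heavy}.
\end{proof}

\subsection{Comparison with the Bayes risk}
Lemma \ref{lem:stable} is useful when $\theta_k$ is small. When $\theta_k$ is large, Lemma \ref{lem:average} says that $\Qq$ is still hard to estimate from $k$ times as many observations. Since $k$ may be exponential in $J$, we obtain the following recursion.

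\begin{lemma}\label{lem:recursion}
For every $\Lambda$ there is $C\ge16$, depending only on $\Lambda$, such that for all integers $n\ge1$ and reals $t\ge1$,
\begin{equation}\label{eq:recursion}
b_{\lceil t\rceil n}\le C\big(\sigma_n(\Lambda)+b_{\lceil e^t\rceil n}\big).
\end{equation}
The last term can be omitted if $e^t\ge n$.
\end{lemma}
\begin{proof}
Put $\sigma=\sigma_n(\Lambda)$, $B=(192\Lambda)^2$, $k=B\lceil e^t\rceil$, $J=B^2\lceil t\rceil$ and $N=Jn$. Then $\log k\le\log B+t+1\le B\lceil t\rceil$, so $\sqrt{\log k/J}\le1/(192\Lambda)$. For every prior $\pi$ we have $\E\|\xi\|\le2b_N$. Every posterior satisfies $s(\pi')\le\sigma+\Lambda u_n(\pi')$. Hence Lemma \ref{lem:stable} gives
$$b_{2N}(\pi)\le\sigma+b_N/32+11\Lambda\theta_k .$$
Take the supremum over $\pi$. Since $b_{2N}\ge b_N/8$ by \eqref{eq:regular}, we get
\begin{equation}\label{eq:core}
\tfrac3{32}\,b_N\le\sigma+11\Lambda\sup_\pi\theta_k .
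\end{equation}
By Lemma \ref{lem:average}(1), $\theta_k\le4b_{kN}\le4b_{\lceil e^t\rceil n}$. So $b_N\le B(\sigma+b_{\lceil e^t\rceil n})$.

If $e^t\ge n$, then $k\ge Bn$, and Lemma \ref{lem:average}(2) gives $11\Lambda\theta_k\le11\Lambda\sigma+b_N/32$. In this case \eqref{eq:core} yields $b_N\le192\Lambda\sigma\le B\sigma$.

Finally $b_{\lceil t\rceil n}\le4B^2b_N$ by \eqref{eq:regular}. So $C=4B^3$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:sigma}
For every $\Lambda$ there is $C_\Lambda$, depending only on $\Lambda$, such that the following hold.

(1) $b_{n\lceil\log^{(j)}n\rceil}\le C_\Lambda^j\,\sigma_n(\Lambda)$ for all $n,j\ge1$.

(2) $b_n\le C_\Lambda\sigma_n(\Lambda)$ for infinitely many $n$.

(3) If $b_{kn}\le b_n/2$ for some $k$ and all large $n$, then $b_n\le C'\sigma_n(\Lambda)$ for all large $n$, where $C'$ depends only on $\Lambda$ and $k$.
\end{proposition}
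\begin{proof}
Let $C$ be as in Lemma \ref{lem:recursion}, and put $C_\Lambda=4C^2$.

(1) The numbers $t_j=\log^{(j)}n$ satisfy $e^{t_1}\ge n$ and $e^{t_{j+1}}\ge t_j$. By induction, Lemma \ref{lem:recursion} gives $b_{\lceil t_j\rceil n}\le(2C)^j\sigma_n(\Lambda)$.

(2) Suppose that $\sigma_n(\Lambda)<b_n/(4C^2)$ for all $n\ge n_0$. For $i\ge0$ put $t_i=2^{i+3}$, $n_{i+1}=t_in_i$ and $a_i=b_{n_i}>0$. Since $e^{t_i}\ge t_it_{i+1}$, inequality \eqref{eq:recursion} with $n=n_i$ and $t=t_i$ gives
\begin{equation}\label{eq:ai}
a_{i+1}\le\frac{a_i}{4C}+Ca_{i+2}.
\end{equation}
By \eqref{eq:regular}, $a_0\le32a_1\le2Ca_1$. If $a_i\le2Ca_{i+1}$, then \eqref{eq:ai} gives $a_{i+1}\le2Ca_{i+2}$. Thus $a_i\le2Ca_{i+1}$ for all $i$. Now $\log n_i=O(i^2)$, so $e^{t_i}\ge n_i$ for large $i$. For such $i$ the last term of \eqref{eq:ai} can be omitted. This gives $a_{i+1}\le a_{i+1}/2$, a contradiction.

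(3) Choose integers $i$ and $t\ge1$ with $2^i\ge2C$ and $e^t\ge k^it$. For large $n$ we have $b_{\lceil e^t\rceil n}\le b_{tn}/(2C)$. By \eqref{eq:recursion}, $b_{tn}\le2C\sigma_n(\Lambda)$, and by \eqref{eq:regular}, $b_n\le4t\,b_{tn}$.
\end{proof}

This already gives the comparison for instantaneous losses.

\begin{corollary}\label{cor:linear}
Let $\Qq$ be convex and totally bounded. Let $\Delta_n$ be the supremum, over all nonempty sets $F$ of measurable functions $\Xx\to[-1,1]$, of
$$\inf_{A:\Xx^n\to F}\ \sup_{p\in\Qq}\ \E^*_{p^n}\Big[p(A(S))-\inf_{f\in F}p(f)\Big].$$
Then $\Delta_n\le2e_n$. There is a universal constant $C$ such that $e_n\le C^{\log^*n}\Delta_n$ for all $n$ and $e_n\le C\Delta_n$ for infinitely many $n$. If $e_{kn}\le e_n/2$ for some $k$ and all large $n$, then $e_n=O(\Delta_n)$.
\end{corollary}
\begin{proof}
For the upper bound, nearly minimize $\hat p(f)$ over $F$. For the lower bound, fix a prior and let $F=\{f:|f|\le1,\ \nu(f)=0\}$. The function $f=\nu(E)-1_E$ with $E=\{p>\nu\}$ gives $p(f)=-\|p-\nu\|/2$. Every $f\in F$ has posterior expected loss $\bar p_n(f)\ge-\|\bar p_n-\nu\|$. Hence $\Delta_n\ge s(\pi)/2-u_n(\pi)$, that is, $\sigma_n(2)\le2\Delta_n$. Apply Lemma \ref{lem:minimax} and Proposition \ref{prop:sigma}.
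\end{proof}

\subsection{Families that are not totally bounded}

\begin{proposition}\label{prop:noncompact}
If the convex family $\Qq$ is not totally bounded, there are priors $\pi_n$ with $\inf_ns(\pi_n)>0$ and $u_n(\pi_n)\to0$.
\end{proposition}
\begin{proof}
Take $N=0$, so that $\xi=p-\nu$ and $\|\xi\|\le2$. Put $\theta_k^*:=\sup_\pi\theta_k$. If $\theta_k^*$ does not tend to $0$, apply Lemma \ref{lem:average}(2) with suitable $k\ge n^2$. From now on suppose that $\theta^*_k\to0$.

Choose $\gamma>0$ and an infinite subset of $\Qq$ with mutual distances at least $4\gamma$. We claim that for every $l\ge1$ some prior has $b_l(\pi)\ge\gamma$. Choose $k\ge2$ with $11\theta_k^*\le1/(4l)$. Let $\pi$ be uniform on $M\ge4(2k+1)^l$ points of the subset. We have $\xi(x)=p(x)-1$ and $a(x)\le2$ for $\nu$-almost all $x$. So $p(x)>2k+1$ implies $\xi(x)>ka(x)$ and $p(x)\le2\xi(x)$. By Lemma \ref{lem:heavy},
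$$\E\int p\,1_{\{p>2k+1\}}\,d\nu\le2\int H_k\,d\nu\le\frac1{4l}.$$
Thus, with probability at least $3/4$, the true likelihood $\prod_{i\le l}p(x_i)$ is at most $(2k+1)^l$. It follows that any rule identifies $p$ from $l$ observations with probability at most $1/4+(2k+1)^l/M\le1/2$. An estimate at distance less than $2\gamma$ from $p$ identifies $p$. This proves the claim.

Given $n$, now choose a new $k\ge2$ with $\theta_k^*\le1/n$, an integer $J\ge n^2\log k$, and a prior with $b_{Jn}(\pi)\ge\gamma$. Lemma \ref{lem:stable} gives a random posterior with $\E s(\pi')\ge\gamma$ and $\E u_n(\pi')\le17/n$. Since $s\le2$, the event $s(\pi')\ge\gamma/2$ has probability at least $\gamma/4$. The event $u_n(\pi')>100/(\gamma n)$ has probability less than $\gamma/4$. Let $\pi_n$ be a value of $\pi'$ for which the first event occurs and the second does not.
\end{proof}

\section{From priors to classes of Lipschitz maps}\label{sec:classes}
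In this section we assume (G), (S), (I), (C). The loss \eqref{eq:loss} is not linear in the marginal, and we cannot choose it freely as in Corollary \ref{cor:linear}. We show that small perturbations of finitely many fixed maps are flexible enough to replace that choice (Proposition \ref{prop:enlarge}).

For a Markov kernel $h$ and a signed measure $\zeta$ on $\Xx$ put
$$\Psi_h(x):=\int_\Yy K_{(x,y)}\,d\big(h(x)-T(x)\big)(y),\qquad r_\zeta(h):=\int_\Xx\Psi_h\,d\zeta .$$
Then $\|\Psi_h\|_\infty\le2$, and $R_p(h):=R_{\mu_p}(h)=\|r_p(h)\|_K$ is convex and $2$-Lipschitz in $p$. For a class $\Hh$ and a prior $\pi$ with center $\nu$ put
$$V_\Hh(p):=\inf_{h\in\Hh}R_p(h),\qquad G(\Hh,\pi):=V_\Hh(\nu)-\E V_\Hh(p).$$

\begin{lemma}\label{lem:gap}
We have $\Rr_n(\Hh)\ge G(\Hh,\pi)-2u_n(\pi)$.
\end{lemma}
\begin{proof}
Draw $p$ from $\pi$ and $S$ from $\mu_p^n$. The conditional $T$ does not depend on $p$, so the posterior $\pi(\cdot|S)$ has mean $\bar p_n$. Given an algorithm $A$, let $U_p(S)$ be measurable majorants of $R_p(A(S))-V_\Hh(p)$. By convexity,
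\begin{align*}
\sum_p\pi(p|S)U_p(S)&\ge R_{\bar p_n}(A(S))-\E[V_\Hh(p)|S]\\
&\ge V_\Hh(\nu)-2\|\bar p_n-\nu\|-\E[V_\Hh(p)|S].
\end{align*}
The first and last expressions are measurable. Take their expectations.
\end{proof}

\subsection{Charts}
Parametrize a segment in $\Yy$ affinely by $y_t$, $t\in[0,1]$. We identify a Lipschitz function $h:\Xx\to[0,1]$ with the map $x\mapsto y_{h(x)}$. Put $\phi(x,t):=K_{(x,y_t)}$. Since $K$ is $C^2$, the derivative $\dot\phi=\partial_t\phi$ exists in $\Hh(K)$ and is continuous in $(x,t)$ \cite[Lemma 4.34]{SC2008}. Let $\B$ be the set of Lipschitz functions $f:\Xx\to[-1,1]$.

\begin{definition}\label{def:chart}
A \emph{chart} consists of Lipschitz functions $h_0,\chi:\Xx\to[0,1]$ with $\chi\not\equiv0$, and a real number $\tau$, such that $h_f:=h_0+\tau\chi f$ takes values in $[0,1]$ for all $f\in\B$. We put $\psi(x,t):=\phi(x,h_0(x)+\tau\chi(x)t)$. The chart is \emph{$c_0$-regular at} $\nu\in\Qq$ if
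\begin{equation}\label{eq:chart}
\|\partial_t\psi(x,t)\|_K\le\chi(x),\qquad\la r_\nu(h_f),\partial_t\psi(x,t)\ra\ge c_0\chi(x)
\end{equation}
for all $x\in\Xx$, $t\in[-1,1]$ and $f\in\B$.
\end{definition}

By \eqref{eq:chart}, we have $c_0\le R_\nu(h_f)\le2$. Also, for every $p$, the function $f\mapsto R_p(h_f)$ is $1$-Lipschitz for the sup-norm.

\begin{lemma}\label{lem:charts}
There are $c_0\in(0,1]$ and finitely many charts such that, for every $\nu\in\Qq$, the functions $\chi$ of the charts that are $c_0$-regular at $\nu$ have sum at least $1$ everywhere.
\end{lemma}
\begin{proof}
Fix $x_0\in\Xx$. The curve $\phi(x_0,\cdot)$ is not constant, so $v:=\dot\phi(x_0,t_0)\ne0$ for some $t_0\in(0,1)$. Choose an open $U\ni x_0$ and $\delta\in(0,1-t_0)$ with $\la\dot\phi,v\ra\ge\|v\|_K^2/2$ on $U\times[t_0,t_0+\delta]$. Since $x_0$ is not isolated, there is a Lipschitz function $g:\Xx\to[0,\delta]$, $g\not\equiv0$, that vanishes outside $U$ and near $x_0$. By (S) there is $c>0$ such that, for all $\nu\in\Qq$,
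$$\la r_\nu(t_0+g)-r_\nu(t_0),v\ra\ge\tfrac12\|v\|_K^2\,\nu(g)\ge4c .$$
Hence, for each $\nu$, one of the two functions $h_0\in\{t_0,\,t_0+g\}$ satisfies $|\la r_\nu(h_0),v\ra|\ge2c$.

Let $\chi$ equal $1$ near $x_0$ and be supported in a small neighborhood of $x_0$ on which $g=0$. Let $\tau=\pm\tau_0$ have the sign of $\la r_\nu(h_0),v\ra$, where $\tau_0>0$ is small. Then
$$\partial_t\psi(x,t)=\tau\chi(x)\,\dot\phi(x,t_0+\tau\chi(x)t),\qquad\|r_\nu(h_f)-r_\nu(h_0)\|_K\le\tau_0\|\dot\phi\|_\infty .$$
On the support of $\chi$, the value of $\dot\phi$ in this formula is as close to $v$ as we wish. Since $\|r_\nu(h_f)\|_K\le2$, we can choose $\chi$ and $\tau_0$ independently of $\nu$ so that \eqref{eq:chart} holds with $c_0=c\tau_0$. We have found four charts with the same $\chi$, at least one of which is regular at any given $\nu$. Finitely many of the sets $\{\chi=1\}$ cover $\Xx$, by compactness. Take the least of the constants $c\tau_0$ and $1$.
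\end{proof}

We fix these charts, denote their number by $L$, and put $c_1:=c_0/(8L)$. We call one of them \emph{adapted} to a prior $\pi$ if it is $c_0$-regular at the center $\nu$ and $\E\|p-\nu\|_\chi\ge s(\pi)/L$. By (C) and Lemma \ref{lem:charts}, every prior has an adapted chart. Given a chart and $F\subset\B$, we write $\Hh_F:=\{h_f:f\in F\}$.

\subsection{Enlarging a class}

\begin{proposition}\label{prop:enlarge}
Fix a prior $\pi$, a chart adapted to it, and $0<\rho\le c_0/8$. Let $F\subset\frac12\B$ be finite and nonempty. There is a finite set $F'$ with $F\subset F'\subset\B$, each element of which is within sup-distance $\rho$ of $F$, such that for all $n\ge1$,
\begin{equation}\label{eq:enlarge}
G(\Hh_{F'},\pi)-2u_n(\pi)\ge c_1\rho\,s(\pi)-5u_n(\pi)-3n^{-1/2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $f^*$ minimize $R_\nu(h_f)$ over $F$. For each $p$ in the support of $\pi$, with $\zeta:=p-\nu$, we construct $f\in\B$ such that $\|f-f^*\|_\infty\le\rho$, $R_\nu(h_f)=R_\nu(h_{f^*})$, and
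\begin{equation}\label{eq:gain}
R_p(h_f)\le R_\nu(h_{f^*})-\frac{c_0\rho}8\|\zeta\|_\chi+|\zeta(\chi)|+\|r_\zeta(h_{f^*})\|_K .
\end{equation}
Adding these functions to $F$ leaves $V(\nu)$ unchanged. By Lemma \ref{lem:hilbert}, the last two terms of \eqref{eq:gain} have total expectation at most $3(n^{-1/2}+u_n(\pi))$. So \eqref{eq:enlarge} will follow.

Put $D:=\|\zeta\|_\chi\le2$. If $D=0$, take $f=f^*$. Otherwise let $E$ be the positive set of a Hahn decomposition of $\zeta$. Choose a Lipschitz function $g:\Xx\to[0,1]$ with
$$\int|g-1_E|\,\chi\,d|\zeta|\le c_0D/16 .$$
For $t\in[0,1]$ put $f_t:=f^*+\rho(t-g)\in\B$, so that $f_0\le f^*\le f_1$. We have
$$R_\nu(h_{f_t})^2-R_\nu(h_{f^*})^2=\int\big\la r_\nu(h_{f_t})+r_\nu(h_{f^*}),\ \psi(x,f_t(x))-\psi(x,f^*(x))\big\ra\,d\nu .$$
By \eqref{eq:chart}, this is nonpositive at $t=0$ and nonnegative at $t=1$. Choose $t$ at which it vanishes, and put $f:=f_t$.

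Let $r:=r_\nu(h_f)$ and $z:=\int(\psi(x,f(x))-\psi(x,f^*(x)))\,d\zeta$. Then
\begin{equation}\label{eq:split}
r_p(h_f)=r+z+r_\zeta(h_{f^*}).
\end{equation}
By \eqref{eq:chart}, $\la r,\psi(x,f(x))-\psi(x,f^*(x))\ra=\rho\,(t-g(x))\chi(x)\kappa(x)$ for a measurable $\kappa$ with $c_0\le\kappa\le2$. Replacing $g$ by $1_E$, we obtain
\begin{align*}
\la r,z\ra&\le-c_0\rho\big((1-t)\zeta^+(\chi)+t\,\zeta^-(\chi)\big)+c_0\rho D/8\\
&\le-\tfrac12c_0\rho\big(D-|\zeta(\chi)|\big)+c_0\rho D/8,
\end{align*}
because $\min(\zeta^+(\chi),\zeta^-(\chi))=(D-|\zeta(\chi)|)/2$. Also $\|z\|_K^2\le\rho^2D^2\le c_0\rho D/4$. Therefore
$$2\la r,z\ra+\|z\|_K^2\le-\tfrac12c_0\rho D+c_0\rho|\zeta(\chi)| .$$
Since $c_0\le\|r\|_K\le2$, it follows that
$$\|r+z\|_K\le\|r\|_K+\frac{2\la r,z\ra+\|z\|_K^2}{2\|r\|_K}\le R_\nu(h_{f^*})-\frac{c_0\rho}8D+|\zeta(\chi)| .$$
Together with \eqref{eq:split}, this proves \eqref{eq:gain}.
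\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:quant}}
By Lemma \ref{lem:minimax}, $e_n=b_n$.

(1) Take $p_0\ne p_1$ in $\Qq$, and put $q=(p_0+p_1)/2$ and $q'=q+(p_1-p_0)/(4\sqrt n)$. Both lie in $\Qq$. The density $dq'/dq$ is within $1/(2\sqrt n)$ of $1$, so the relative entropy of $(q')^n$ with respect to $q^n$ is at most $1/4$. Le Cam's two-point method gives $e_n\ge c\,n^{-1/2}$ with $c>0$. Now apply Proposition \ref{prop:upper}.

(2), (3) Put $\rho=c_0/8$ and $\Lambda_0=\lceil5/(c_1\rho)\rceil$. For any prior, Proposition \ref{prop:enlarge} with $F=\{0\}$ and Lemma \ref{lem:gap} give $c_1\rho\,s(\pi)\le5u_n(\pi)+3w_n$. Hence $\sigma_n(\Lambda_0)\le\Lambda_0w_n$. Both assertions now follow from Proposition \ref{prop:sigma}. Finitely many exceptional $n$ in (3) are absorbed into $C$, because $w_n\ge n^{-1/2}$.

(4) By Proposition \ref{prop:sigma}(2), for every $\Lambda$ there are infinitely many $n$ for which some prior satisfies
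\begin{equation}\label{eq:good}
s(\pi)\ge\Lambda u_n(\pi)+e_n/(2C_\Lambda).
\end{equation}
For each $\Lambda$, one of the $L$ charts is adapted to such a prior for infinitely many $n$. One chart has this property for infinitely many $\Lambda$, and we fix it.

Put $F_0=\{0\}$ and $\rho_1=c_0/8$. Given $F_{j-1}$ and $\rho_j$, choose one of these $\Lambda$ with $c_1\rho_j\Lambda\ge5$. Then choose $n_j$, larger than the earlier indices, and a prior $\pi_j$ to which the chart is adapted, such that \eqref{eq:good} holds and
$$c_1\rho_j\,e_{n_j}/(2C_\Lambda)-3n_j^{-1/2}\ge2\alpha_{n_j}e_{n_j}.$$
This is possible because $\alpha_n\to0$ and $\sqrt n\,e_n\to\infty$. Proposition \ref{prop:enlarge} gives $F_j\supset F_{j-1}$ with
$$G(\Hh_{F_j},\pi_j)-2u_{n_j}(\pi_j)\ge2\alpha_{n_j}e_{n_j}.$$
Put $\rho_{j+1}:=\frac12\min(\rho_j,\alpha_{n_j}e_{n_j})$. Since $\sum_j\rho_j\le1/4$, all $F_j$ lie in $\frac12\B$.

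Let $\Hh:=\bigcup_j\Hh_{F_j}$. Every function added after step $j$ is within $\sum_{i>j}\rho_i\le\alpha_{n_j}e_{n_j}$ of $F_j$. Hence $V_{\Hh_{F_j}}-\alpha_{n_j}e_{n_j}\le V_\Hh\le V_{\Hh_{F_j}}$. By Lemma \ref{lem:gap}, $\Rr_{n_j}(\Hh)\ge\alpha_{n_j}e_{n_j}$ for all $j$. \qed

\subsection{Proof of Theorem \ref{thm:qual}}
Lemma \ref{lem:minimax} gives (a)$\Rightarrow$(b), Proposition \ref{prop:upper} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial. Suppose that (a) fails. We construct one convex class that is hard for infinitely many priors. In contrast to the previous proof, the size of the perturbations must stay fixed.

\medskip
\emph{Step 1: Linearization.} Let $\pi_n$ be the priors of Proposition \ref{prop:noncompact}, with centers $\nu_n$. The vectors $r_{p}(h)$ lie in the closed convex hull of $\{K_z-K_{z'}:z,z'\in\Xx\times\Yy\}$, which is compact. So we may restrict $n$ to a subsequence along which one chart is adapted to all $\pi_n$, the centers converge weak* to some $\nu_\infty\in\Pp(\Xx)$, and $r_{\nu_n}(h_0)$ converges in norm to some $r_\infty$. Then $c_0\le\|r_\infty\|_K\le2$. Put
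$$\omega(x):=\la r_\infty,\partial_t\psi(x,0)\ra/\|r_\infty\|_K .$$
This function is continuous, and $c_0\chi/2\le\omega\le\chi$ by \eqref{eq:chart}. Hence there is $\beta>0$ with
\begin{equation}\label{eq:beta}
\E_{\pi_n}\|p-\nu_n\|_\omega\ge30\beta
\end{equation}
for all $n$ in the subsequence. By (S), $\nu_n(\omega)$ is bounded away from $0$, so also $\nu_\infty(\omega)>0$.

The map $\partial_t\psi$ is uniformly continuous, and the norm is differentiable at $r_\infty$. Therefore, as $\rho\downarrow0$,
\begin{equation}\label{eq:linear}
\big|R_p(h_{\rho f})-\|r_\infty\|_K-\rho\,p(\omega f)\big|\le\|r_p(h_0)-r_\infty\|_K+o(\rho),
\end{equation}
uniformly in $p\in\Qq$ and $f\in\B$. By Lemma \ref{lem:hilbert},
\begin{equation}\label{eq:conc}
\E_{\pi_n}\|r_p(h_0)-r_\infty\|_K\to0,\qquad\E_{\pi_n}|(p-\nu_\infty)(\omega)|\to0 .
\end{equation}
After discarding finitely many $n$, the second expectation is at most $\beta/2$. Then also $|(\nu_n-\nu_\infty)(\omega)|\le\beta/2$.

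\medskip
\emph{Step 2: Separating each prior from all centers.} We choose indices $n_1<n_2<\cdots$ and, for each $p$ in the support of $\pi_{n_j}$, a function $f_{j,p}\in\B$, such that
\begin{equation}\label{eq:sep}
\E_{\pi_{n_j}}p(\omega f_{j,p})\le-\beta/2,\qquad q(\omega f_{j,p})\ge0\ \text{ for all }q\in\Omega_j,
\end{equation}
where $\Omega_j:=\{\nu_\infty,\nu_{n_1},\ldots,\nu_{n_j}\}$. We also require
\begin{equation}\label{eq:later}
\nu_{n_j}(\omega f_{i,p})\ge-\beta/4\quad\text{for all functions }f_{i,p}\text{ with }i<j .
\end{equation}
Suppose that the first $j-1$ steps are done. There are finitely many earlier functions, they are continuous, and $\nu_\infty(\omega f_{i,p})\ge0$. So \eqref{eq:later} holds for all large $n_j$.

Let $C_j$ be the convex hull of $\Omega_j$. It has a $\beta$-net whose cardinality $M$ depends only on $j$ and $\beta$. Let $\dist_\omega$ denote distance in the seminorm $\|\cdot\|_\omega$. By \eqref{eq:beta}, \eqref{eq:two} and Lemma \ref{lem:yat}, with $n=n_j$,
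$$30\beta-u_n(\pi_n)\le\E\|p-\bar p_n\|_\omega\le6\,\E\dist_\omega(p,C_j)+6\beta+4Mn^{-1/2}.$$
Thus $\E\dist_\omega(p,C_j)\ge3\beta$ if $n_j$ is large. Fix such an $n_j$.

We have $\|\zeta\|_\omega=\sup_{g\in\B}\zeta(\omega g)$ for every signed measure $\zeta$. Apply the minimax theorem to the polytope $C_j$ and the convex set $\B$. For each $p$ it gives $g\in\B$ with
$$(q-p)(\omega g)\ge\dist_\omega(p,C_j)-\beta\quad\text{for all }q\in\Omega_j .$$
Let $t:=\min_{q\in\Omega_j}q(\omega g)/q(\omega)\in[-1,1]$, and put $f_{j,p}:=(g-t)/2\in\B$. The second condition in \eqref{eq:sep} holds, with equality at a minimizing $q$. For this $q$,
\begin{align*}
2\,p(\omega f_{j,p})&=-(q-p)(\omega g)+t\,(q-p)(\omega)\\
&\le-\dist_\omega(p,C_j)+\beta+\beta/2+|(p-\nu_\infty)(\omega)| .
\end{align*}
The right-hand side has expectation at most $-\beta$. This proves \eqref{eq:sep}.

\medskip
\emph{Step 3: The class.} Put
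$$F:=\{f\in\B:\ \nu_{n_j}(\omega f)\ge-\beta/4\text{ for all }j\},\qquad\Hh:=\{h_{\rho f}:f\in F\}.$$
The class $\Hh$ is convex and consists of Lipschitz maps into the segment. By \eqref{eq:sep} and \eqref{eq:later}, $F$ contains every $f_{j,p}$. Fix $\rho\in(0,1]$ so small that the term $o(\rho)$ in \eqref{eq:linear} is at most $\rho\beta/16$. By \eqref{eq:linear} and \eqref{eq:conc}, as $j\to\infty$,
\begin{align*}
V_\Hh(\nu_{n_j})&\ge\|r_\infty\|_K-\rho\beta/4-\rho\beta/16-o(1),\\
\E_{\pi_{n_j}}V_\Hh(p)&\le\|r_\infty\|_K-\rho\beta/2+\rho\beta/16+o(1).
\end{align*}
Since $u_{n_j}(\pi_{n_j})\to0$, Lemma \ref{lem:gap} gives $\liminf_j\Rr_{n_j}(\Hh)\ge\rho\beta/8$. So $\Hh$ is not learnable, and (d) fails. \qed

\section{Discussion of results}\label{sec:discuss}

(1) Under (G), (S), (I), (C), the compactness needed for the conclusion of \cite[Corollary 6.15(2)]{Le2023} is precompactness of the marginals in total variation. With this assumption no regularity of the conditionals is needed. The plug-in algorithm of Proposition \ref{prop:upper} then has the best guarantee that is uniform over classes, in the sense and up to the factors of Theorem \ref{thm:quant}. Individual classes can of course be easier.

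(2) The lower bounds hold for nonmeasurable algorithms and for a known conditional. Their rates do not depend on the kernel allowed in (G). Our proof uses the differentiability of the feature map, so it does not cover Laplacian kernels.

(3) We do not know whether the factor $C^{\log^*n}$ can be replaced by a constant for every convex family and every $n$. Besides the cases in Theorem \ref{thm:quant}(3), this can be done for slowly decreasing risks such as $e_n\asymp(\log n)^{-\alpha}$, by Theorem \ref{thm:quant}(2) with $j=1$.

(4) Without convexity, total boundedness is not necessary. On $[0,1]^d$, the marginals $(\lambda+\delta_x)/2$ are not totally bounded, but $x$ is identified as soon as an input repeats, so $e_n\to0$. We leave open whether (c) implies (b) in Theorem \ref{thm:qual} when (C) is dropped.

\end{document}
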